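# Momentum Beats Every Step-Size Sequence, by up to $\kappa^{1/4}$: Tight Sample Complexity of Symmetric Linear Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

On noiseless linear problems, well-chosen step-sizes accelerate as much as heavy ball momentum does. When noise dominates, momentum again gives no gain. We determine what happens in between, optimizing over all time-varying parameters.

Consider linear stochastic approximation with one observation per update, a symmetric driving matrix with spectrum in $[\mu,L]$, and martingale noise of variance at most $K$. Let $\kappa=L/\mu\ge2$, let $\Lambda$ bound the initial squared error, let $\epsilon\le\Lambda/12$, and put $S=K/(\mu^2\epsilon)$. Allow arbitrary nonnegative step-sizes and arbitrary momentum parameters in $[0,\beta]$, where $\beta\le 1$. We prove that the optimal worst-case number of observations for the last iterate to reach mean squared error $\epsilon$ is, up to absolute constants,
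$$\sqrt\kappa\,\log(\Lambda/\epsilon)+\sqrt{(1-\beta)\,\kappa S}+S .$$
Hence momentum beats the best step-size sequence by a factor whose largest order is exactly $\kappa^{1/4}$. The lower bound holds on a single instance, even for parameters chosen in hindsight. Without momentum it survives, up to a factor $\log^{3/2}\kappa$, negative step-sizes and any averaging or extrapolation with scalar weights after the run.

## 1 Introduction

Linear stochastic approximation (SA) solves $A\theta=b$ from noisy evaluations of the residual. Its basic form is
$$\theta_{n+1}=\theta_n+\alpha_nY_n,\qquad Y_n=b-A\theta_n+M_{n+1},\tag{1}$$
where $(M_n)$ is a martingale difference sequence. Stochastic gradient descent (SGD) on a quadratic is the main example. Adding the heavy ball term of Polyak [1964], with $\theta_{-1}=\theta_0$, gives
$$\theta_{n+1}=\theta_n+\alpha_nY_n+\eta_n(\theta_n-\theta_{n-1}).\tag{2}$$

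Ganesh et al. [2021] asked whether (2) needs fewer samples than (1) once bias and variance are both counted. For constant parameters and a small target error they answered no, since retuning the step-size in (1) cancels the gain. They left open the finite-time behaviour under varying parameters and the effect of iterate averaging.

Varying the parameters changes the question. Without noise, (1) with Chebyshev step-sizes is already as fast as (2) [Young, 1953]. Momentum is thus dispensable at both ends of the noise range, and one might guess that some step-size sequence can always replace it. Deciding this requires a lower bound that allows arbitrarily long steps in an arbitrary order.

We prove such a bound and show that it is tight. The guess is false. A sequence of plain steps can accelerate only by making most of its progress in a few long steps, and a few steps cannot average out the noise.

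### 1.1 Key Contributions

The following hold for symmetric $A$, noise of bounded variance and one observation per update, in the notation of the abstract.

- **Upper bound for MSE:** For each $\beta\in[0,1]$, an explicit schedule with $\alpha_n\ge0$ and $\eta_n\in[0,\beta]$ reaches mean squared error (MSE) $\epsilon$ in $O(N_\beta)$ steps, where
$$N_\beta=\sqrt\kappa\,\log(\Lambda/\epsilon)+\sqrt{(1-\beta)\kappa S}+S.\tag{3}$$
- **Lower bound for MSE:** The last iterate of every such schedule needs $\Omega(N_\beta)$ steps, even if the schedule is chosen with full knowledge of the problem and the noise. The largest worst-case speed-up due to momentum is therefore $\Theta(\kappa^{1/4})$.
- **Averaging:** For (1) with arbitrary real step-sizes, no point of $\theta_0+\mathrm{span}\{Y_0,\dots,Y_{n-1}\}$ improves on $N_0$ by more than a factor $O(\log^{3/2}\kappa)$.

## 2 Related Work

Negative results on momentum with constant parameters include Yuan et al. [2016], Kidambi et al. [2018] and Ganesh et al. [2021]. Van Scoy and Lessard [2021] and Mohammadi et al. [2022] quantify the trade-off between convergence rate and steady-state noise, also for constant parameters. Ge et al. [2019] treat general step-size sequences for least squares. Their obstruction concerns the last iterate when the horizon is unknown, and averaging removes it.

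On the positive side, accelerated bias decay together with optimal variance is attained by the Nesterov-type methods of Lan [2012], Ghadimi and Lan [2013] and Aybat et al. [2019]. Pan et al. [2024] obtain it for heavy ball on quadratics, up to logarithms. The form of (3) at $\beta=1$ is therefore familiar, and we borrow the multistage idea from these works. The new element is the middle term.

Acceleration by step-sizes alone goes back to Young [1953]. Lebedev and Finogenov [1971] found stable orderings of the Chebyshev steps, and our Lemma B.1 uses their idea of pairing roots. Agarwal et al. [2021] bound the effect of perturbations on these orderings and note that their bounds are worse than those for momentum. Altschuler and Parrilo [2025] obtain step-size acceleration beyond quadratics. Bai et al. [2025] and Bai and Zhou [2026] study long steps with stochastic gradients.

To our knowledge, no earlier result separates momentum from all step-size sequences on quadratics with a known horizon. Appendix A compares the closest works.

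## 3 Main Results

Section 3.1 gives the upper bound, Section 3.2 the matching lower bound, and Section 3.3 the extension to averaging. Throughout, $\|\cdot\|$ is the Euclidean norm, $\theta^*=A^{-1}b$, and $c,C$ are positive absolute constants that may change between occurrences. We fix $K>0$ and $0<\epsilon\le\Lambda/12$, and write
$$S=\frac{K}{\mu^2\epsilon},\qquad \ell_\epsilon=\log\frac\Lambda\epsilon .$$
A *$\beta$-schedule* is a choice of $\alpha_t\ge0$ and $\eta_t\in[0,\beta]$ in (2).

### 3.1 Upper bound on Mean Squared Error

**Assumption 1.** $A$ is symmetric with spectrum in $[\mu,L]$, where $\mu>0$ and $\kappa=L/\mu\ge2$. Also, $\|\theta_0-\theta^*\|^2\le\Lambda$.

**Assumption 2.** $(M_n)$ is a martingale difference sequence for a filtration $(\mathcal F_n)$, and $\mathbb E[\|M_{n+1}\|^2\mid\mathcal F_n]\le K$.

**Theorem 3.1.** *For every $\beta\in[0,1]$ there is a deterministic $\beta$-schedule of length $n\le CN_\beta$ such that $\mathbb E\|\theta_n-\theta^*\|^2\le\epsilon$ on every problem satisfying Assumptions 1 and 2. The schedule depends only on $\mu,L,K,\Lambda,\epsilon,\beta$.*

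*Proof.* See Appendix B.1. ∎

**Remark 1.** Suppose $A=VDV^{-1}$ is not symmetric but $D$ is diagonal with entries in $[\mu,L]$. A change of variables gives the same theorem, with errors and noise measured in the norm $\|V^{-1}\cdot\|$.

The schedule may contain long steps, and its intermediate iterates may be large. With unrestricted momentum, long steps are unnecessary, and the iterate-dependent noise of Ganesh et al. [2021] can be allowed.

**Proposition 3.2.** *Let $\beta=1$ and $\Lambda\le1$. Then Theorem 3.1 holds with all $\alpha_t\le2/L$, even if the variance bound is weakened to $K(1+\|\theta_n-\theta^*\|^2)$.*

*Proof.* See Appendix B.2. ∎

### 3.2 Lower bound on Mean Squared Error

**Theorem 3.3.** *For every $\beta\in[0,1]$ there is a problem satisfying Assumptions 1 and 2 with the following property. For every realization of the noise, every $n\le cN_\beta$ and every $\beta$-schedule,*
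$$\|\theta_n-\theta^*\|^2>\epsilon .$$

*Proof.* See Appendix B.3. ∎

**Remark 2.** The statement is pathwise, so it covers line searches and every other adaptive choice of a $\beta$-schedule. The instance has dimension $O(N_0^2)$. Against a deterministic schedule fixed in advance, a scalar problem already has MSE above $\epsilon$; see the comment after (8).

Let $n_\beta^*$ be the least length of a deterministic $\beta$-schedule that reaches MSE $\epsilon$ on all problems satisfying Assumptions 1 and 2.

**Corollary 3.4.** *We have $n^*_\beta=\Theta(N_\beta)$. In particular:*

1. *The supremum over $S$ of $n_0^*/n_1^*$ is $\Theta(1+\kappa^{1/4}/\sqrt{\ell_\epsilon})$, and this order is attained at $S=\sqrt\kappa\,\ell_\epsilon$.*
2. *$n^*_\beta=O(n_1^*)$ if and only if $1-\beta=O(\ell_\epsilon^2/S+S/\kappa)$.*

*Proof.* Combine Theorems 3.1 and 3.3 with
$$N_\beta/N_1=1+\frac{\sqrt{(1-\beta)\kappa S}}{\sqrt\kappa\,\ell_\epsilon+S}.$$
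For the first claim, apply the AM–GM inequality to the denominator. ∎

For $\ell_\epsilon\le\sqrt\kappa$, the optimal orders are as follows.

| Noise level | Without momentum | With momentum |
|---|---|---|
| $S\le\ell_\epsilon^2$ | $\sqrt\kappa\,\ell_\epsilon$ | $\sqrt\kappa\,\ell_\epsilon$ |
| $\ell_\epsilon^2\le S\le\sqrt\kappa\,\ell_\epsilon$ | $\sqrt{\kappa S}$ | $\sqrt\kappa\,\ell_\epsilon$ |
| $\sqrt\kappa\,\ell_\epsilon\le S\le\kappa$ | $\sqrt{\kappa S}$ | $S$ |
| $S\ge\kappa$ | $S$ | $S$ |

The separation also has a form that does not involve $\mu$.

**Corollary 3.5.** *Given $n\ge1$, $L,K,\Lambda>0$ and $\beta\in[0,1)$, there is an $L$-smooth convex quadratic $f$, with $\|\theta_0-\theta^*\|^2\le\Lambda$ and gradient noise satisfying Assumption 2, on which every $\beta$-schedule has*
$$f(\theta_n)-f(\theta^*)\ge c\min\Big\{L\Lambda,\ \big((1-\beta)LK\Lambda^2/n^2\big)^{1/3}\Big\}.$$

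*Proof.* Take $\epsilon=\Lambda/12$ and $\mu=\min\{L/2,(c^2(1-\beta)LK/(\epsilon n^2))^{1/3}\}$, with $c$ from Theorem 3.3. Then $n\le cN_\beta$, so on the instance of that theorem $f(\theta_n)-f(\theta^*)\ge\mu\epsilon/2$. ∎

**Remark 3.** Take $K=L^2\Lambda/n^3$. The bound $O(L\Lambda/n^2+\sqrt{K\Lambda/n})$ of Lan [2012] is then $O(L\Lambda n^{-2})$. The last iterate of SGD with any nonnegative step-sizes has worst-case error $\Omega(L\Lambda n^{-5/3})$.

### 3.3 Iterate averaging and extrapolation

**Theorem 3.6.** *There is a problem satisfying Assumptions 1 and 2 with the following property. Run (1) with arbitrary real step-sizes for*
$$n\le c\Big(\sqrt\kappa\,\ell_\epsilon+\frac{\sqrt{\kappa S}}{\log^{3/2}\kappa}+S\Big)$$
*steps. Then, for every realization of the noise, every $\hat\theta\in\theta_0+\mathrm{span}\{Y_0,\dots,Y_{n-1}\}$ satisfies $\|\hat\theta-\theta^*\|^2>\epsilon$.*

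*Proof.* See Appendix B.4. ∎

**Remark 4.** This covers Polyak–Ruppert, tail and exponential averages, and extrapolations with signed, data-dependent weights. It even covers the projection of $\theta^*$ onto the affine span. It does not cover restarting (1) from an average, which feeds memory back into the iteration.

## 4 Proof Outline

Take $L=1$, so that $\mu=1/\kappa$, and write $B=1/(1-\beta)$.

### 4.1 Proof Outline of Theorem 3.1

The schedule is built from cycles. A cycle starts with $k\le B$ heavy ball steps of size about $h$. These act on slow directions like one step of size $k^2h$ that averages $k$ observations. If $h>1$ they can amplify the fast directions, which $O(k\sqrt h)$ plain steps then damp. Reaching variance $\epsilon$ requires about $S/k$ cycles with $h\approx\kappa/(kS)$. The total cost is about $S+\sqrt{\kappa S/k}$.

### 4.2 Proof Outline of Theorem 3.3

Let $a_t$ be the total weight of $Y_t$ in $\theta_n$. Removing the bias at eigenvalue $\mu$ takes total weight about $\kappa$. The variance constraint forces a constant share of this to come from weights $O(\kappa/S)$.

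We write the bias polynomial $p$ as a determinant. It follows that so many moderate weights force $\log p(-y)\gtrsim\kappa y$ at $y\approx S/(\kappa B)$. But a polynomial of degree $n$ that is small on $[\mu,1]$ has $\log p(-y)\lesssim n\sqrt y$. Hence $n\gtrsim\kappa\sqrt y\approx\sqrt{\kappa S/B}$.

### 4.3 Proof Outline of Theorem 3.6

Now the iterates may diverge while the output stays accurate, so the step-sizes obey no constraint a priori. We follow the output polynomial backwards in time through a Horner recursion.

While this polynomial is of moderate size on a small complex disc, it cannot approximate $1/\lambda$. Once it is large there, it is large somewhere on every bigger circle, and the recursion cannot cancel its further growth. This constrains the remaining step-sizes enough to show that they cannot complete the approximation either.

## 5 Concluding Remarks

For symmetric linear SA with bounded noise variance, (3) gives the worst-case value of momentum when all step-sizes are optimized. The gain is unbounded exactly when $\ell_\epsilon^2\ll S\ll\kappa$, and it never exceeds order $\kappa^{1/4}$. Momentum bounded away from one gains only a constant factor. Averaging a momentum-free run gains at most a polylogarithmic factor.

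## 6 Future Work

We do not know whether the logarithm in Theorem 3.6 is needed, or whether that theorem extends to $\beta>0$. Our lower bounds remain valid when the noise variance may grow with the error. In that model we have matched them only for $\beta=1$ and $\Lambda\le1$, and large transients may make the answer different for smaller $\beta$. Negative momentum parameters are also not covered.

# Appendix

## A Comparison with recent works

### A.1 Comparison with Ganesh et al. (2021)

Their conclusion that momentum does not help concerns small $\epsilon$. Formula (3) confirms it for all nonnegative schedules when $S\ge\kappa$. They also observe a gain at low noise, relative to constant step-sizes. Relative to all step-size sequences, that gain disappears for $S\le\ell_\epsilon^2$ and persists for $\ell_\epsilon^2\ll S\ll\kappa$.

### A.2 Comparison with Pan et al. (2024)

They separate heavy ball from SGD through an $\Omega(\kappa)$ lower bound that assumes $\alpha_t\le2/L$. In our noise model, Theorem 3.1 shows that SGD without this restriction needs only $O(\sqrt\kappa\,\ell_\epsilon+\sqrt{\kappa S})$ steps when $S\le\kappa$. Theorem 3.3 gives the separation that remains.

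### A.3 Comparison with variable batch sizes

Tyurin et al. [2026] report that Chebyshev steps with suitably allocated batches attain the optimal oracle complexity on convex quadratics. The preprint arXiv:2612.50733 studies batch allocation for prescribed long steps. Our bounds apply to any fixed batch size, with $K$ the variance of a batch and $n$ the number of batches. They do not apply when the batch size varies, since large batches can then be spent on the few long steps.

## B Proof of Main Results

Dividing $A,b,M_n$ by $L$ and multiplying the step-sizes by $L$ leaves the iterates, $\kappa$ and $S$ unchanged. So we assume $L=1$. Then $\mu=1/\kappa$ and $K\kappa^2=\epsilon S$. Put $e_t=\theta_t-\theta^*$ and $B=1/(1-\beta)\in[1,\infty]$.

### B.1 Proof of Theorem 3.1

Let $U_i$ be the Chebyshev polynomials of the second kind. The next two lemmas are proved in Appendix C.

**Lemma B.1.** *For each $j\ge0$ there is a list of $2^j-1$ numbers $\gamma_i\ge1$ with $\sum_i\gamma_i\le4^j/3$ such that, for $\lambda\in(0,1]$:*

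1. *every suffix product satisfies $|\prod_{i\ge i_0}(1-\gamma_i\lambda)|\le1$;*
2. *the full product $W_j$ satisfies $|W_j(\lambda)|\le\min\{1,1/(4^j\lambda)\}$.*

**Lemma B.2.** *For $x\ge0$ and $i\ge0$, the quantity $|U_i(1-x)|/(i+1)$ is at most $1$ if $x\le1$, and at most $(2x)^i$ if $x>1$. For $k\ge1$ and $x\in[0,1]$,*
$$\Big(\frac{U_k(1-x)}{k+1}\Big)^2\le1-\tfrac14\min\{k^2x,1\}.$$

**Cycles.** Fix an integer $1\le k\le B$ and $\delta\in(0,1]$, and put $h=\delta\kappa/k^2$. A cycle begins with the $k$ steps
$$\alpha_t=\frac{2h(t+1)}{t+2},\qquad\eta_t=\frac t{t+2},\qquad t=0,\dots,k-1.$$
Here $\eta_t\le1-1/k\le\beta$. Since $\eta_0=0$, cycles can be concatenated.

The vectors $Z_t=(t+1)e_t$ satisfy
$$Z_{t+1}=2(I-hA)Z_t-Z_{t-1}+2h(t+1)M_{t+1},\qquad Z_{-1}=0.$$
Therefore
$$e_k=\frac{U_k(I-hA)}{k+1}e_0+\sum_{t=0}^{k-1}\frac{2h(t+1)}{k+1}U_{k-1-t}(I-hA)M_{t+1}.\tag{4}$$

If $h\le1$, the cycle ends here, and we set $W=1$. If $h>1$, choose $j$ with $4h\le4^j<16h$ and set $W=W_j$. Then append $k$ copies of the list in Lemma B.1, with zero momentum. In both cases the cycle has length at most
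$$4k\max\{1,\sqrt h\}=4\max\{k,\sqrt{\delta\kappa}\}.$$

Let $\lambda\in[\mu,1]$. If $h\lambda>1$, then for $i\le k$ the lemmas give
$$|U_i(1-h\lambda)W(\lambda)^k|\le(i+1)(2h\lambda)^i(4h\lambda)^{-k}\le(i+1)/2.$$
If $h\lambda\le1$, the left side is at most $i+1$. Since $k^2h\lambda\ge\delta$, in both cases the square of the cycle's bias factor $U_k(1-h\lambda)W(\lambda)^k/(k+1)$ is at most $1-\delta/4$.

The noise of heavy ball step $t$ reaches the end of the cycle through a matrix of norm at most $2h(t+1)(k-t)/(k+1)\le hk$. For an appended step $\gamma_i$ the norm is at most $\gamma_i$. The squares of all these norms sum to at most
$$k^3h^2+k(16h/3)^2\le30k^3h^2=30\delta^2\kappa^2/k.$$
Martingale differences are orthogonal. So a cycle that starts with MSE $E$ ends with MSE at most
$$(1-\delta/4)E+30\,\epsilon S\delta^2/k.\tag{5}$$

**Stages.** Given $s\ge1$, take $k=\lfloor\min\{s,B\}\rfloor$ and $\delta=k/s$, and run $\lceil6/\delta\rceil$ cycles. By (5) and $e^{-3/2}<1/4$, this stage maps MSE $E$ to at most
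$$E/4+120\,\epsilon S/s.\tag{6}$$
Since $k\ge\min\{s,B\}/2$, its length is at most
$$28\big(s+\sqrt{\kappa s/k}\big)\le C\big(s+\sqrt\kappa+\sqrt{\kappa s/B}\big).$$

Let $J=\lceil\log_4(2\Lambda/\epsilon)\rceil$. Run stages with $s_i=\max\{1,480\,S\,2^{-i}\}$ in the order $i=J-1,\dots,0$. The final MSE is at most
$$4^{-J}\Lambda+\sum_{i\ge0}4^{-i}\,2^i\epsilon/4\le\epsilon.$$
Summing geometric series, the total length is at most $C(J\sqrt\kappa+S+\sqrt{\kappa S/B})\le CN_\beta$. ∎

### B.2 Proof of Proposition 3.2

Use the same construction with $s_i=\max\{\lceil\sqrt\kappa\rceil,16\epsilon S,480\,S\,2^{-i}\}$ and $\lceil12/\delta\rceil$ cycles per stage. Now $k=\lfloor s\rfloor\ge\sqrt\kappa$. So $h\le1$, no steps are appended, and $\alpha_t\le2$.

Consider a cycle with initial MSE $E$ and largest MSE $E_{\max}$, which is finite by induction over the steps. Formula (4) holds at each intermediate time, and $Kk^3h^2=\epsilon S\delta/s\le1/16$. Hence
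$$E_{\max}\le E+(\epsilon S\delta/s)(1+E_{\max}),$$
which gives $1+E_{\max}\le2(1+E)$. The cycle therefore ends with MSE at most
$$(1-\delta/4)E+2(\epsilon S\delta/s)(1+E)\le(1-\delta/8)E+2\epsilon S\delta/s.$$

Thus (6) still holds, and a stage has length at most $13s$. The total length is at most $C(J\sqrt\kappa+J\epsilon S+S)$. Finally, $J\epsilon\le C$ because $\Lambda\le1$. ∎

### B.3 Proof of Theorem 3.3

Write $\|P\|_\nu$ for the $L^2(\nu)$ norm. We use the following form of the classical Bernstein–Walsh inequality, proved in Appendix C.

**Lemma B.3.** *Let $I=[u,v]$ and $g_I(z)=2\operatorname{arsinh}\sqrt{|z-u|/(v-u)}$. There are probability measures $\sigma_I$ and $\omega_{I,z}$ (for $z\notin I$) on $I$ such that, for all $n$ and all polynomials $P$ of degree at most $n$,*
$$|P(z)|\le e^{ng_I(z)}\|P\|_{\omega_{I,z}}\quad(z\notin I),$$
$$|P(z)|\le\sqrt{2n+1}\,e^{ng_I(z)}\|P\|_{\sigma_I}\quad(z\in\mathbb C).$$

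**Step 1: Error polynomials.** Suppose that, for some real coefficients,
$$\theta_t=\theta_0+\sum_{s<t}G_{ts}Y_s\quad(t<n),\qquad\hat\theta=\theta_0+\sum_{s<n}a_sY_s.$$
Along an eigenvector with eigenvalue $\lambda$, the observations satisfy $(I+\lambda G)Y=M-\lambda e_0\mathbf 1$, where $G$ is strictly lower triangular. Hence
$$\hat\theta-\theta^*=p(A)e_0+\sum_{s<n}q_s(A)M_{s+1},$$
where
$$q_s(\lambda)=a_s-\lambda\sum_{s<t<n}G_{ts}\,q_t(\lambda),\qquad p(\lambda)=1-\lambda\sum_{s<n}q_s(\lambda).\tag{7}$$
All these polynomials have degree at most $n$. The identity is algebraic, so it holds however the coefficients were chosen.

**Step 2: The instance.** Let $N=\lceil N_0\rceil$, and let $\nu$ be a probability measure on $[\mu,1]$. By Carathéodory's theorem, some probability measure $\sum_iw_i\delta_{\lambda_i}$ on $[\mu,1]$ with at most $2N+1$ atoms has the same moments as $\nu$ up to order $2N$.

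Let $A$ be the direct sum of $N+1$ copies of $\mathrm{diag}(\lambda_i)$, indexed $0,\dots,N$. Let $v^{(t)}$ equal $(\sqrt{w_i})_i$ in copy $t$ and zero elsewhere. Take $e_0=\sqrt\Lambda\,v^{(0)}$. For $1\le t\le N$ take $M_t=\pm\sqrt K\,v^{(t)}$ with independent fair signs, and let $M_t=0$ afterwards. Assumptions 1 and 2 hold.

Different copies are orthogonal and $A$-invariant. So for $n\le N$ and every realization,
$$\|\hat\theta-\theta^*\|^2=\Lambda\|p\|_\nu^2+K\sum_s\|q_s\|_\nu^2.\tag{8}$$
For deterministic coefficients, (8) is the $\nu$-average of the MSEs of the scalar problems $A=\lambda$. This justifies the last sentence of Remark 2.

We always take $\nu=(\nu_1+\nu_2+\nu_3)/3$ for probability measures $\nu_i$. Then $\|\hat\theta-\theta^*\|^2\le\epsilon$ implies
$$\|p\|_{\nu_i}^2\le\frac{3\epsilon}\Lambda\le\frac14,\qquad\sum_s\|q_s\|_{\nu_i}^2\le\frac{3\kappa^2}S\qquad(i=1,2,3).\tag{9}$$

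For the present theorem, let $I=[\mu,1]$ and $y=(1-\beta)\mu S/48$, and take
$$(\nu_1,\nu_2,\nu_3)=(\delta_\mu,\ \omega_{I,0},\ \omega_{I,-y}).$$
Assume that $n\le N$ and that (9) holds. It suffices to bound $n$ below by a constant times each term of (3).

**Step 3: The two classical terms.** Since $\mu\le1/2$, we have $g_I(-x)\le3\sqrt{x+\mu}$ for $x\ge0$. So
$$1=p(0)\le e^{3n\sqrt\mu}\sqrt{3\epsilon/\Lambda}.$$
Also, by Cauchy–Schwarz,
$$\tfrac12\le|1-p(\mu)|=\mu\Big|\sum_sq_s(\mu)\Big|\le\sqrt{3n/S}.$$
Using $\Lambda/\epsilon\ge12$, these give
$$n\ge\sqrt\kappa\,\ell_\epsilon/12,\qquad n\ge S/12.\tag{10}$$
This step is valid for all $G$ and $a$. If $S\le B$, the middle term of (3) is at most $\sqrt\kappa$ and we are done. Assume now that $S>B$.

**Step 4: The structure of heavy ball.** Let $\hat\theta=\theta_n$ come from a $\beta$-schedule. Define
$$m_s=\sum_{j=s}^{n-1}\prod_{i=s+1}^j\eta_i\in[1,B],$$
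so that $m_{s-1}=1+\eta_sm_s$. Unrolling (2) gives $a_s=\alpha_sm_s\ge0$. For $s<t<n$ it gives
$$G_{ts}=\alpha_s(m_s-\eta_{s+1}\cdots\eta_t\,m_t)=a_s(1-\rho_{st}),$$
where
$$\rho_{st}=\prod_{i=s+1}^t\frac{\eta_im_i}{m_{i-1}}=\prod_{i=s+1}^t\Big(1-\frac1{m_{i-1}}\Big).$$
Each factor lies in $[0,\beta]$. Equation (7) becomes
$$q_s=a_s\Big(1-\lambda\sum_{t>s}(1-\rho_{st})q_t\Big).\tag{11}$$

**Lemma B.4.** *For every $\bar a>0$ and $y=1/(4B\bar a)$, we have $\log p(-y)\ge\frac y2\sum_s\min\{a_s,\bar a\}$.*

*Proof.* See Appendix C.4. ∎

**Step 5: The middle term.** Let $\tau$ be the largest index with $\mu|\sum_{t\ge\tau}q_t(\mu)|\ge1/2$. It exists by Step 3. With $\rho_{ss}=1$, summation by parts gives
$$\sum_{t>s}(1-\rho_{st})q_t=\sum_{j>s}(\rho_{s,j-1}-\rho_{sj})\sum_{t\ge j}q_t .$$
The weights on the right are nonnegative and sum to at most one. So (11) and the maximality of $\tau$ give $|q_s(\mu)|\le\frac32a_s$ for $s\ge\tau$.

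Take $\bar a=12\kappa/S$, which matches our choice of $y$. From $|q|\le\min\{|q|,\bar a\}+q^2/\bar a$ and (9),
$$\frac\kappa2\le\sum_{s\ge\tau}|q_s(\mu)|\le\frac32\sum_s\min\{a_s,\bar a\}+\frac\kappa4 .$$
Thus $\sum_s\min\{a_s,\bar a\}\ge\kappa/6$.

Since $S>B$, we have $\mu\le48y$. Lemmas B.3 and B.4, with (9), now yield
$$\frac{\kappa y}{12}\le\log p(-y)\le3n\sqrt{y+\mu}\le21\,n\sqrt y .$$
Hence $n\ge\kappa\sqrt y/252\ge\sqrt{(1-\beta)\kappa S}/1750$. ∎

### B.4 Proof of Theorem 3.6

Write $\ell=\log\kappa$, and let $\kappa_0$ be a large absolute constant. The bounds (10) hold for every output in the span, on the instance of Appendix B.3. If $\kappa<\kappa_0$, $S<\ell$ or $S>\kappa$, the middle term of the theorem is at most a constant times the sum of the other two.

We may choose the instance according to the largest term. So it suffices to assume
$$\kappa\ge\kappa_0,\qquad\ell\le S\le\kappa,$$
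and to find an instance on which error $\epsilon$ is impossible for $n\le c_1\sqrt{\kappa S}/\ell^{3/2}$. Here $c_1$ is a small absolute constant. The case $n=0$ is trivial, so let $1\le n\le\kappa$. The constants $C$ below do not depend on $c_1$ or $\kappa_0$.

Set
$$k=\lceil5\log_2\kappa\rceil,\qquad r=64\mu(1+4k^2),\qquad I=[\mu,1],\qquad I'=[32\mu,r/2].$$
For large $\kappa_0$ we have $I'\subset I$. Also $g_{I'}(\mu)\le1/k$. Use the construction of Appendix B.3, Step 2, with
$$(\nu_1,\nu_2,\nu_3)=(\delta_\mu,\ \sigma_I,\ \omega_{I',\mu}).$$
Suppose, for a contradiction, that (9) holds.

**Step 1: A Horner recursion.** Here $G_{ts}=\alpha_s$. Put $R_s=\sum_{t\ge s}q_t$, with $R_n=0$. By (7),
$$R_s=q_s+R_{s+1}=a_s+(1-\alpha_s\lambda)R_{s+1},\qquad R_0=\frac{1-p}\lambda.\tag{12}$$

Let $H=3\kappa^2$. By (9) and Cauchy–Schwarz, $\|q_s\|_{\sigma_I}$ and $\|R_s\|_{\sigma_I}$ are at most $\sqrt{3n}\,\kappa$. Lemma B.3 then gives $|q_s(\mu)|\le H$, $|R_s(\mu)|\le H$ and
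$$|R_s(z)|\le H\exp\big(2n\operatorname{arsinh}(2\sqrt{|z|})\big)\qquad(|z|\ge\mu).\tag{13}$$
Evaluating (12) at $\mu$ gives $a_s=q_s(\mu)+\alpha_s\mu R_{s+1}(\mu)$. Hence
$$|a_s|\le H(1+\mu|\alpha_s|).\tag{14}$$

Let $\tau$ be the smallest index with $\max_{|z|=r}|R_\tau(z)|\le4nH$. It exists because $R_n=0$. Define
$$w(x)=\prod_{0\le j\le\tau-2}(1-|\alpha_j|x).$$

**Step 2: Growth cannot be cancelled.** We claim that
$$|w(x)|\le\exp\big(2n\operatorname{arsinh}(2\sqrt x)\big)\qquad\text{for all }x\ge r.\tag{15}$$
This is trivial for $\tau\le1$. Otherwise fix $x\ge r$, and put
$$\pi_{s,t}=\prod_{s\le j<t}\big|1-|\alpha_j|x\big|,\qquad\Pi_{s,t}(z)=\prod_{s\le j<t}(1-\alpha_jz).$$

Choose $0\le s\le t\le\tau-1$ maximizing $\pi_{s,t}$. The maximum is at least $\max\{1,|w(x)|\}$. For $s\le j\le t$ we have $\pi_{s,t}=\pi_{s,j}\pi_{j,t}\le\pi_{s,t}\pi_{j,t}$, so $\pi_{j,t}\ge1$.

Since $t<\tau$, the maximum modulus principle gives a point $z$ with $|z|=x$ and $|R_t(z)|>4nH$. By the triangle inequality, $|\Pi_{j,t}(z)|\ge\pi_{j,t}\ge1$ for $s\le j\le t$. Unrolling (12),
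$$R_s(z)=\Pi_{s,t}(z)\Big(R_t(z)+\sum_{s\le j<t}\frac{a_j}{\Pi_{j,t}(z)}\Big).$$

By (14) and $|z|\ge\mu$, we have $|a_j|\le H(2+|1-\alpha_jz|)$. So each summand has modulus at most
$$\frac{2H}{|\Pi_{j,t}(z)|}+\frac{H}{|\Pi_{j+1,t}(z)|}\le3H.$$
Thus $|R_s(z)|\ge\pi_{s,t}\,nH\ge|w(x)|H$, and (13) proves (15).

**Step 3: Counting step-sizes.** Put $y=\mu S\ell$, $v=\sqrt{r+y}$ and
$$T=\sum_{j<\tau}\min\{|\alpha_j|y,1\}.$$
Since $\log(1+x)\ge\frac12\min\{x,1\}$ for $x\ge0$, we have $T\le1+2\log w(-y)$.

Every nonzero polynomial $Q$ satisfies the Poisson inequality
$$\log|Q(iv)|\le\frac1\pi\int_{\mathbb R}\log|Q(u)|\,\frac{v\,du}{u^2+v^2}.$$
Apply it to $Q(u)=w(r+u^2)$, for which $Q(iv)=w(-y)$. By (15) and $\sqrt{r+u^2}\le v+|u|$,
$$\log|Q(u)|\le4nv+2n\operatorname{arsinh}(2|u|).$$
Split the integral at $|u|=1$. Use $\operatorname{arsinh}(2|u|)\le2|u|$ on the inner part and $u^2+v^2\ge u^2$ on the outer part. Since $v^2\ge\mu$, this gives
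$$\log w(-y)\le Cnv\big(1+\log(1+v^{-2})\big)\le Cnv\ell .$$

Now $r\le C\mu\ell^2$ and $S\ge\ell$, so $v^2\le C\mu S\ell$. The bound on $n$ therefore gives
$$\xi:=T/S\le1/\ell+Cc_1.\tag{16}$$
By choosing $\kappa_0$ large and $c_1$ small, we can make $\xi$ smaller than any given absolute constant.

Call $j<\tau$ *long* if $|\alpha_j|y>1$, and *short* otherwise. There are at most $T$ long indices, so (9) gives
$$\sum_{j\text{ long}}\|q_j\|_{\nu_i}\le\kappa\sqrt{3\xi}\qquad(i=1,2,3).\tag{17}$$
The short steps have total size
$$U:=\sum_{j\text{ short}}|\alpha_j|\le T/y=\xi\kappa/\ell.$$
For small $\xi$, it follows that $U\mu\le\xi$ and $Ur\le C\xi\ell\le\ell/2$.

**Step 4: Reduction to low degree.** Let $P_s(\lambda)=\prod_{j<s,\ j\text{ short}}(1-\alpha_j\lambda)$, so that $|P_s(z)|\le e^{U|z|}$. Unroll (12) up to $\tau$, using its first form at long indices and its second form at short ones. This gives
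$$R_0=F+\sum_{j\text{ long}}P_jq_j,\qquad F=P_\tau R_\tau+\sum_{j\text{ short}}a_jP_j .$$

For short $j$ we have $\mu|\alpha_j|\le\mu/y\le1$, so (14) gives $|a_j|\le2H$. Hence, on $|z|\le r$,
$$|e^{-Uz}F(z)|\le6nHe^{2Ur}\le18\kappa^4\le\kappa^5.$$

Let $f$ be the Taylor polynomial of degree $k$ of $e^{-Uz}F(z)$ at zero. By Cauchy's estimates, its error on $|z|\le r/2$ is at most $\kappa^52^{-k}\le1$. Since $e^{-U\lambda}|P_j(\lambda)|\le1$ for $\lambda\ge0$,
$$\Big|f(\lambda)-e^{-U\lambda}\,\frac{1-p(\lambda)}\lambda\Big|\le1+\sum_{j\text{ long}}|q_j(\lambda)|\qquad(\mu\le\lambda\le r/2).$$

Combine this with (9) and (17), recalling that $\lambda\ge32\mu$ on $I'$. We obtain
$$|f(\mu)|\ge\kappa\Big(\frac{e^{-\xi}}2-\sqrt{3\xi}\Big)-1,\qquad\|f\|_{\nu_3}\le\kappa\Big(\frac3{64}+\sqrt{3\xi}\Big)+1 .$$
On the other hand, Lemma B.3 and $kg_{I'}(\mu)\le1$ give $|f(\mu)|\le e\|f\|_{\nu_3}$. Since $3e/64<1/2$, these three inequalities are incompatible for small $\xi$ and large $\kappa$. ∎

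## C Proof of Auxiliary Lemmas

### C.1 Proof of Lemma B.1

The map $\phi(\lambda)=4\lambda(1-\lambda)$ sends $[0,1]$ to itself. For $\gamma\ge1$,
$$1-\gamma\phi(\lambda)=(1-\gamma^+\lambda)(1-\gamma^-\lambda),\qquad\gamma^\pm=2\gamma\pm2\sqrt{\gamma^2-\gamma}.$$
Here $\gamma^++\gamma^-=\gamma^+\gamma^-=4\gamma$. So $1/\gamma^++1/\gamma^-=1$, and $1\le\gamma^-\le2\le\gamma^+$.

Start from the empty list at $j=0$. To pass from $j$ to $j+1$, replace each entry $\gamma$ by the pair $\gamma^+,\gamma^-$ in this order, and append the entry $1$. By induction, the length is $2^j-1$ and the sum is $(4^j-1)/3$.

A nonempty suffix product of the new list is an old suffix product evaluated at $\phi(\lambda)$, times $1-\lambda$, and possibly times one factor $1-\gamma^-\lambda$. Each of these has modulus at most one on $[0,1]$. This proves the first claim, and with it $|W_j|\le1$.

Finally, $W_{j+1}(\lambda)=(1-\lambda)W_j(\phi(\lambda))$. By induction, $4^j\lambda W_j(\lambda)$ is the $j$-th iterate of $\phi$, which lies in $[0,1]$. ∎

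### C.2 Proof of Lemma B.2

Write $2(1-x)=\zeta+\zeta^{-1}$ with $|\zeta|\ge1$. Then $U_i(1-x)=\sum_{l=0}^i\zeta^{i-2l}$. We have $|\zeta|=1$ for $x\le2$, and $|\zeta|\le2(x-1)$ for $x>2$. This proves the first claim.

For the second, write $1-x=\cos\psi$ with $\psi\in[0,\pi/2]$, so that $\psi^2\ge2x$. Let $m=k+1$ and $D=(U_k(\cos\psi)/m)^2$. The Fejér kernel identity gives
$$1-D=\frac2{m^2}\sum_{|l|\le k}(m-|l|)\sin^2(l\psi).$$

Suppose $k\psi\le\pi/2$. Then $|\sin(l\psi)|\ge2|l|\psi/\pi$, and $\sum_{|l|\le k}(m-|l|)l^2=m^2(m^2-1)/6$. Hence
$$1-D\ge\frac{4\psi^2(m^2-1)}{3\pi^2}\ge\frac{k^2x}4.$$

Suppose instead that $k\psi>\pi/2$. Then $k\ge2$, and $m\sin\psi\ge k\sin(\pi/(2k))\ge\sqrt2$. So $D\le(m\sin\psi)^{-2}\le1/2$. ∎

### C.3 Proof of Lemma B.3

Let $\lambda(\zeta)=u-(v-u)(1-\zeta)^2/(4\zeta)$. This maps the unit circle onto $I$, and the punctured open unit disc onto $\mathbb C\setminus I$.

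Given $z$, choose $\zeta_z$ with $\lambda(\zeta_z)=z$ and $|\zeta_z|=e^{-g}\le1$. Then
$$\frac{|z-u|}{v-u}\ge\frac{(1-|\zeta_z|)^2}{4|\zeta_z|}=\sinh^2(g/2),$$
so $g\le g_I(z)$. The function $\Phi(\zeta)=\zeta^nP(\lambda(\zeta))$ is a polynomial of degree at most $2n$, and $|P(z)|=e^{ng}|\Phi(\zeta_z)|$.

For $z\notin I$, let $\omega_{I,z}$ be the image under $\lambda$ of the Poisson measure of $\zeta_z$ on the circle. Poisson's formula and Cauchy–Schwarz give $|\Phi(\zeta_z)|\le\|P\|_{\omega_{I,z}}$.

Let $\sigma_I$ be the image under $\lambda$ of the uniform measure on the circle. Cauchy–Schwarz on the coefficients of $\Phi$, with Parseval's identity, gives $|\Phi(\zeta_z)|\le\sqrt{2n+1}\,\|P\|_{\sigma_I}$. ∎

### C.4 Proof of Lemma B.4

Iterating (11) at $\lambda=-y$ gives
$$p(-y)=1+\sum_{l\ge1}\ \sum_{t_1<\dots<t_l}y^l\prod_{i=1}^la_{t_i}\prod_{i=1}^{l-1}(1-\rho_{t_it_{i+1}}).$$
All terms are nonnegative. So replacing each $a_t$ by $d_t=\min\{a_t,\bar a\}$ does not increase the sum.

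Let $X_0,\dots,X_{n-1}$ be a Gaussian Markov chain with unit variances and successive correlations $\sqrt{\rho_{t-1,t}}$. Its covariance matrix $\Gamma$ has entries $\Gamma_{st}=\sqrt{\rho_{st}}$ for $s\le t$. The principal minor of $\Gamma$ on $t_1<\dots<t_l$ is the product of the successive conditional variances, namely $\prod_{i<l}(1-\rho_{t_it_{i+1}})$. Expanding a determinant in principal minors, with $D=\mathrm{diag}(d_t)$, we get
$$p(-y)\ge\det\big(I+yD^{1/2}\Gamma D^{1/2}\big).$$

Since $0\le\Gamma_{st}\le\beta^{|t-s|/2}$, the row sums give
$$\|\Gamma\|\le\frac{1+\sqrt\beta}{1-\sqrt\beta}\le4B.$$
So the eigenvalues of $yD^{1/2}\Gamma D^{1/2}$ lie in $[0,1]$, and they sum to $y\sum_td_t$. The claim follows from $\log(1+x)\ge x/2$ on $[0,1]$. ∎
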